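# A Short Proof that Generalized Gauss-Newton Multiple Shooting, Single Shooting and Differential Dynamic Programming Share Their Local Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumgärtner, Messerer and Diehl showed that multiple shooting, single shooting and differential dynamic programming have the same local contraction rate under a Generalized Gauss-Newton (GGN) Hessian approximation, and that two linear matrix inequalities determine this rate. We give a short, self-contained proof of both statements. It consists of one Lipschitz estimate and one linear system, and it gives the common Jacobian of the three iterations in closed form.

## I. Introduction

We consider the discrete-time optimal control problem (OCP)

$$
\min_{w}\; V(w)=\sum_{i=0}^{N-1} l_i(x_i,u_i)+l_N(x_N)\quad\text{s.t.}\quad F(w)=0, \tag{1}
$$

where $w$ collects the states $x_0,\dots,x_N\in\mathbb R^{n_x}$ and the controls $u_0,\dots,u_{N-1}\in\mathbb R^{n_u}$. For a given initial state $\xi$, the function $F$ stacks the *gaps*

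$$
F_0(w)=\xi-x_0,\qquad F_{i+1}(w)=f_i(x_i,u_i)-x_{i+1},\quad i=0,\dots,N-1 .
$$

With a GGN Hessian, multiple shooting (MS), single shooting (SS) and differential dynamic programming (DDP) all begin an iteration with the same quadratic program (QP). Multiple shooting accepts the QP solution. The other two methods close its gaps by simulating the nonlinear system.

The main theorem of [1], Theorem 2 there, states that the three methods have the same asymptotic linear contraction rate. This rate is the smallest $\kappa$ with

$$
-\kappa\tilde M\preceq\tilde E\preceq\kappa\tilde M, \tag{2}
$$

where $\tilde M$ is the reduced GGN Hessian at the solution and $\tilde E$ is the reduced Hessian error.

### A. Contribution & Outline

We derive this theorem from two observations. Closing the gaps moves a trajectory by at most a constant times their size, whatever bounded feedback is used. Moreover, the first-order expansion of the QP solution can be read off from its optimality conditions. As the gaps of the QP solution are of second order, this expansion holds for all three methods, and (2) follows from it at once.

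The argument uses no implicit function theorem, no derivative of the Riccati recursion and no earlier convergence result.

Section II defines the methods and Section III contains the proof. Section IV compares it with the original one, and Section V works out an example by hand.

### B. Related Work

DDP is due to Mayne [2], and its Gauss-Newton form is known as iLQR [3]. For direct multiple shooting and Riccati-based single shooting, see [4] and [5].

The only earlier proof of the full theorem that we know is the one in [1]. It compares the methods in pairs, as solution maps of root-finding problems, and takes (2) from [6, Theorem 4.5]. The recent treatment of SQP-type methods in [7] also takes (2) from [6].

Our tools are classical. Hauser's projection operator [8] turns a curve into a trajectory by tracking it with feedback, and feasibility-perturbed SQP [9] applies such a correction to QP steps. Murray and Yakowitz [10] analyzed exact Hessian DDP through its distance to the Newton step. Closest to our use of Lemma 1 is the work of Roulet et al. [11, Lemma B.6], who bound the difference between the Gauss-Newton SS and DDP steps by a squared step length, for strongly convex costs.

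Lemma 2 is an instance of the null-space method [12, Chapter 16], and expansions of this type are familiar from quasi-Newton SQP theory [13]. Our contribution is the short route from these ideas to the theorem.

## II. Optimal Control Problem and Numerical Methods

Let the costs and dynamics be twice continuously differentiable, and let the costs be convex. We write $C(w)$ for the Jacobian of $F$ and $M(w)=\nabla^2V(w)$ for the GGN Hessian. The matrix $\partial F/\partial x$ is block triangular with diagonal blocks $-I$. Hence $C(w)$ has full row rank, so the linear independence constraint qualification (LICQ) always holds.

At the current iterate $w$, each method sets up the QP

$$
\min_v\;\nabla V(w)^\top(v-w)+\tfrac12(v-w)^\top M(w)(v-w)\quad\text{s.t.}\quad F(w)+C(w)(v-w)=0. \tag{3}
$$

Let $A_i,B_i$ be the Jacobians of $f_i$ with respect to $x_i,u_i$. Let $\left[\begin{smallmatrix}Q_i&S_i^\top\\ S_i&R_i\end{smallmatrix}\right]$ and $P_N$ be the stage and terminal blocks of $M(w)$. The Riccati recursion is

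$$
\begin{aligned}
G_i&=R_i+B_i^\top P_{i+1}B_i,\\
K_i&=-G_i^{-1}(S_i+B_i^\top P_{i+1}A_i),\\
P_i&=Q_i+A_i^\top P_{i+1}A_i-K_i^\top G_iK_i ,
\end{aligned}
$$

for $i=N-1,\dots,0$. If all $G_i\succ0$, dynamic programming yields the unique solution $\hat w=(\hat x,\hat u)$ of (3) by applying an affine feedback law with slope $K_i$ to the linearized dynamics [14]. This law maps $\hat x_i$ to $\hat u_i$, so it is $x\mapsto\hat u_i+K_i(x-\hat x_i)$.

Multiple shooting takes $w^+=\hat w$ as its next iterate. Single shooting applies the controls $\hat u$ to the nonlinear system, whereas DDP applies the feedback law. Both are therefore instances of the simulation

$$
x_0^+=\xi,\qquad u_i^+=\hat u_i+\Gamma_i(x_i^+-\hat x_i),\qquad x_{i+1}^+=f_i(x_i^+,u_i^+), \tag{4}
$$

with $\Gamma_i=0$ for SS and $\Gamma_i=K_i$ for DDP.

For any of the three methods we write $w^+=\Pi(w)$. These formulas make sense whether or not $w$ is feasible.

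## III. Convergence Analysis

Fix a KKT point $(w^*,\lambda^*)$ of (1), with Lagrangian $\mathcal L(w,\lambda)=V(w)+\lambda^\top F(w)$. Put

$$
C=C(w^*),\qquad M=M(w^*),\qquad E=\nabla_w^2\mathcal L(w^*,\lambda^*)-M .
$$

Let the columns of $Z$ be a basis of $\ker C$, and set $\tilde M=Z^\top MZ$ and $\tilde E=Z^\top EZ$. The second-order sufficient condition (SOSC) reads $\tilde M+\tilde E\succ0$. To shorten the formulas, **we translate the variables so that $w^*=0$.**

As in [1], the *asymptotic linear contraction rate* is the spectral radius $\rho$ of the Jacobian of $\Pi$ at the fixed point $w^*$. Corollary 1 spells out what this number means for the iterates.

The theorem in [1] assumes LICQ and SOSC and takes for granted that the methods are defined at $w^*$. Before starting the proof, we record that this tacit requirement is $\tilde M\succ0$.

**Proposition 1.** *If $\tilde M\succ0$, the three methods are defined for all $w$ near $w^*$, with bounded gains $K_i$. Otherwise, the QP at $w^*$ has infinitely many solutions and, under SOSC, no $\kappa$ satisfies (2).*

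*Proof.* Let $\tilde M\succ0$ and $w=w^*$, and suppose that $G_j\succ0$ for all $j>i$. Take the vector $v\in\ker C$ with $u_j=0$ for $j<i$, with $u_i=a\ne0$, and with $u_j=K_jx_j$ for $j>i$. It has $x_i=0$ and $x_{i+1}=B_ia$. Since $P_{i+1}$ is the cost-to-go matrix of this feedback, $a^\top G_ia=v^\top Mv>0$. By backward induction all $G_i\succ0$, and continuity gives the first claim.

Otherwise, convexity gives $s\neq0$ with $s^\top\tilde Ms=0$. As $Z^\top\nabla V(w^*)=0$, the QP at $w^*$ reduces to $\min_\sigma\frac12\sigma^\top\tilde M\sigma$, which every multiple of $s$ solves. Under SOSC, $s^\top\tilde Es>0=\kappa\, s^\top\tilde Ms$ for all $\kappa$. ∎

Assuming $\tilde M\succ0$ thus excludes only a case in which neither side of the asserted equality is defined. We make no further use of SOSC.

### A. Closing the Gaps

**Lemma 1.** *Let the gains $\Gamma_i$ be bounded by a fixed constant. For any reference $\hat w$ near $w^*$, the simulation (4) satisfies*

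$$
w^+-\hat w=\mathcal O(\|F(\hat w)\|).
$$

*Proof.* The deviations $\delta_i=x_i^+-\hat x_i$ obey $\delta_0=F_0(\hat w)$ and

$$
\delta_{i+1}=f_i(\hat x_i+\delta_i,\hat u_i+\Gamma_i\delta_i)-f_i(\hat x_i,\hat u_i)+F_{i+1}(\hat w).
$$

The $f_i$ are locally Lipschitz and $F(\hat w)$ is small, so induction over the $N$ stages gives $\delta_i=\mathcal O(\|F(\hat w)\|)$. The same bound follows for $u_i^+-\hat u_i=\Gamma_i\delta_i$. ∎

### B. The QP Solution to First Order

**Lemma 2.** *If $\tilde M\succ0$, the solution of (3) satisfies*

$$
\hat w=Jw+o(\|w\|),\qquad J:=-Z\tilde M^{-1}Z^\top E. \tag{5}
$$

*Proof.* Write the multiplier of (3) as $\lambda^*+\mu$. The optimality conditions are

$$
\begin{bmatrix}M(w)&C(w)^\top\\ C(w)&0\end{bmatrix}
\begin{bmatrix}\hat w\\ \mu\end{bmatrix}
=\begin{bmatrix}M(w)w-\nabla_w\mathcal L(w,\lambda^*)\\ C(w)w-F(w)\end{bmatrix}
=\begin{bmatrix}-Ew\\ 0\end{bmatrix}+o(\|w\|), \tag{6}
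$$

where we used $\nabla_w\mathcal L(w,\lambda^*)=(M+E)w+o(\|w\|)$ and $F(w)=Cw+o(\|w\|)$.

Consider the matrix in (6) at $w=0$. If $Mv+C^\top\mu=g$ and $Cv=0$, then $v=Zs$ for some $s$, and multiplying the first equation by $Z^\top$ gives

$$
v=Z\tilde M^{-1}Z^\top g .
$$

For $g=0$ we get $v=0$, and then $\mu=0$ by LICQ. The matrix is therefore invertible at $0$, and by continuity its inverse at $w$ differs from its inverse at $0$ by $o(1)$. Taking $g=-Ew$ proves (5). ∎

### C. Local Linear Contraction Rate

**Theorem 1** (Baumgärtner, Messerer and Diehl [1]). *Let $(w^*,\lambda^*)$ be a KKT point of (1) with $\tilde M\succ0$. Then $w^*$ is a fixed point of MS, SS and DDP, and each of the three iteration maps has the Jacobian $J$ there. Their common asymptotic linear contraction rate $\rho(J)$ is the smallest $\kappa$ that satisfies (2).*

*Proof.* The QP solution satisfies the linearized constraints, and $\hat w=\mathcal O(\|w\|)$ by Lemma 2. Taylor's theorem thus gives

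$$
F(\hat w)=\mathcal O(\|\hat w-w\|^2)=\mathcal O(\|w\|^2).
$$

By Lemmas 1 and 2, each of the three methods satisfies

$$
\Pi(w)=\hat w+\mathcal O(\|w\|^2)=Jw+o(\|w\|), \tag{7}
$$

which is the first claim.

Neither $J$ nor (2) depends on the choice of the basis $Z$. By the spectral theorem, we may choose it so that $\tilde M=I$ and $\tilde E=\operatorname{diag}(d_1,\dots,d_m)$. Products $XY$ and $YX$ have the same nonzero eigenvalues, so

$$
\rho(J)=\rho(ZZ^\top E)=\rho(Z^\top EZ)=\max_j|d_j| .
$$

In this basis, (2) says that $|d_j|\le\kappa$ for all $j$. ∎

**Remark 1.** The first equality in (7) also proves [1, Corollary 1]: from a common starting point, the three next iterates differ by $\mathcal O(\|w-w^*\|^2)$.

**Remark 2.** In [1], the iterate is at times extended by $\hat x$ or by the QP multiplier. Both are differentiable at $w^*$ by (6), and the next iteration reads neither. The corresponding columns of the extended Jacobian vanish, so its spectral radius is still $\rho(J)$.

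### D. Behaviour of the Iterates

The proof of the theorem is complete. The passage from a spectral radius to convergence or instability is classical [15]. For completeness, we carry out the usual argument, with an adapted norm and an invariant cone, both of which are explicit here. It also shows that restricting SS and DDP to feasible initial guesses does not improve their rate.

**Corollary 1.** *In the setting of Theorem 1, let $\kappa=\rho(J)$ and $w^{k+1}=\Pi(w^k)$ for any of the three methods.*

1. *If $0<\kappa<1$, all sequences started near $w^*=0$ converge to it, and $|w^{k+1}|\le(\kappa+o(1))|w^k|$ in a suitable norm. There are feasible initial guesses arbitrarily close to $w^*$ for which $|w^{k+1}|/|w^k|\to\kappa$.*
2. *If $\kappa=0$, all sequences started near $w^*$ converge R-superlinearly, that is, $\|w^k\|^{1/k}\to0$.*
3. *If $\kappa>1$, then $w^*$ is unstable, even among feasible initial guesses.*

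*Proof.* Let $z_1,\dots,z_m$ be the basis chosen in the previous proof. For $\eta>0$, define the norm $|w|=\max_{0\le j\le m}\varphi_j(w)$, where

$$
\varphi_0(w)=\frac{\eta\,\|w\|}{\sum_j\|z_j\|},\qquad \varphi_j(w)=|z_j^\top Ew|\quad(j\ge1).
$$

Since $Jw=-\sum_jz_j\,(z_j^\top Ew)$, equation (7) gives

$$
\varphi_0(w^+)\le\eta|w|+o(|w|),\qquad \varphi_j(w^+)=|d_j|\,\varphi_j(w)+o(|w|)\quad(j\ge1). \tag{8}
$$

Hence $|w^+|\le(\max\{\kappa,\eta\}+o(1))|w|$. Choosing $\eta<\kappa$ proves convergence and the upper bound in part 1. Letting $\eta$ be arbitrarily small proves part 2.

Now let $0<\eta<\kappa$. Call an index $j\geq1$ *dominant* if $|d_j|=\kappa$. Let $\mathcal D$ be the set of $w\ne0$ for which the maximum defining $|w|$ is attained at a dominant index. For $w\in\mathcal D$, (8) gives $\varphi_j(w^+)=(\kappa+o(1))|w|$ at that index. At every non-dominant index it gives at most $(\theta+o(1))|w|$, with a fixed $\theta<\kappa$. For small $w\in\mathcal D$, it follows that

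$$
w^+\in\mathcal D\qquad\text{and}\qquad|w^+|=(\kappa+o(1))|w| .
$$

This proves the remaining claims, provided that $\mathcal D$ contains feasible points arbitrarily close to $0$.

To find such points, take a dominant $j$ and a small $t>0$. As $F(tz_j)=\mathcal O(t^2)$, Lemma 1 with zero gains yields a feasible point $tz_j+\mathcal O(t^2)$. There, $\varphi_j=\kappa t+\mathcal O(t^2)$, while every other $\varphi_i$ is at most $\eta t+\mathcal O(t^2)$. The point therefore lies in $\mathcal D$. ∎

## IV. Further Remarks & Discussion

### A. Comparison with the Original Proof

The proof in [1] uses five residual maps: one for DDP, one for SS with a second copy of the states, and three for MS. It combines the implicit function theorem with a lemma on residuals that agree along the diagonal, once for DDP and once for SS. The fixed-point property and the characterization (2) are quoted from other sources.

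Here, Lemma 1 replaces both comparisons. In (4), the gain multiplies a deviation that is already of second order, so only its boundedness matters. Lemma 2 gives the fixed-point property. It also gives the Jacobian with $Z$ as a left factor, so that exchanging two factors replaces the appeal to [6].

### B. Smoothness & Other Hessian Approximations

The residuals in [1] contain the Hessian approximation and the Riccati gains, and they are taken to be twice continuously differentiable. We need only continuity of $M(w)$ at $w^*$. Moreover, convexity entered only in the second half of Proposition 1.

Theorem 1 and Corollary 1 therefore hold, with the same proofs, for every symmetric, stagewise block-diagonal approximation $M(w)$ that is continuous at $w^*$ and has $\tilde M\succ0$. This covers the extension to convex-over-nonlinear costs described in [1].

### C. Mixed Shooting Schemes

One may restart the simulation (4) at selected nodes by setting $x_i^+=\hat x_i$, in the spirit of [16]. This resets $\delta_i$ to zero, so Lemma 1 and the rate are unaffected. An extension of this kind was anticipated in [1].

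## V. Illustrative Example

Take $N=2$, scalar states and controls, $\xi=0$, and

$$
f_0=x_0+u_0+\tfrac\gamma2u_0^2,\qquad f_1=x_1+u_1,\qquad V=\tfrac12(u_0^2+u_1^2+x_2^2)+x_1-u_0 .
$$

Then $w^*=0$ with $\lambda^*=(1,1,0)$ is a KKT point. With the controls as coordinates on $\ker C$,

$$
\tilde M=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad\tilde E=\begin{bmatrix}\gamma&0\\0&0\end{bmatrix},
$$

so Theorem 1 gives $\kappa=\tfrac23|\gamma|$.

We can check this directly. Let $t$ be the current value of $u_0$ and put $b=1+\gamma t$. The QP solution depends on $t$ alone, and its first control is

$$
\hat u_0=-\gamma t\,\frac{4-bt}{4+2b^2}=-\tfrac23\gamma t+\mathcal O(t^2).
$$

All three methods adopt this control. The only gap of the QP solution is $g=\frac\gamma2(\hat u_0-t)^2$, and $K_1=-\frac12$. To close the gap, SS adds $(g,0,g)$ to $(\hat x_1,\hat u_1,\hat x_2)$, while DDP adds $(g,-g/2,g/2)$.

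The three iterates thus differ only at order $t^2$. They converge locally for $|\gamma|<\frac32$. For $\gamma>\frac32$, the point $w^*$ satisfies SOSC but is unstable for each method.

## VI. Conclusions and Outlook

To first order, the GGN variants of multiple shooting, single shooting and DDP are all the linear map $-Z\tilde M^{-1}Z^\top E$. Both the equality of their rates and the characterization (2) follow from this formula. The feedback gains affect only the constant in Lemma 1, which makes that constant a natural starting point for comparing the regions of convergence of the methods.
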